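# Sparse Loadings and the Sharp Threshold for Rank Determination in High-Dimensional VECM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much data is needed to find the cointegration rank of a large Gaussian vector error correction model in which only $s$ of the $m$ variables error-correct. The cointegrating vectors, lag matrices and error covariance are unknown and may be dense. If $\theta$ is the slowest speed of adjustment and $T$ the sample size, consistent rank selection is possible above
$$\theta T=4\sqrt{ms\log(m/s)}$$
and impossible below it. The constant is sharp for all $s=o(m)$ and for dimensions from $\log^4T$ to $o(T/\log T)$. Every rotation invariant method, including Johansen's, needs $\theta T$ of order at least $m$. Without lags and with a well-conditioned covariance, the same rate holds in any dimension, and the rank can be recovered from up to order $T^2/\log T$ series. There is also a wide range in which the rank and the adjusting variables can be found, although the cointegrating vectors cannot be estimated and no forecast realizes more than a vanishing share of the true model's gain over the random walk.

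JEL classification: C12, C32, C52, C55
Keywords: cointegration, VECM, sparse loadings, weak exogeneity, model selection, detection boundary

## 1 Introduction

Large panels of prices, interest rates and exchange rates are nonstationary, and their long-run relations are usually described by the vector error correction model (VECM) of Engle and Granger (1987). The first step in specifying it is the choice of the cointegration rank. The likelihood methods of Johansen (1991) become unreliable as the dimension grows (Onatski and Wang, 2018), so it is natural to look for additional structure. Chen and Schienle (2019) propose to exploit zeros in the loading matrix. They prove selection consistency in fixed dimension, and argue from simulations that penalizing individual loadings is better than penalizing eigenvalues. But eigenvalue methods are also consistent in fixed dimension. It has therefore remained unknown what sparse loadings are worth: how large a system, and how slow an adjustment, can be handled with their help?

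This paper answers that question. Let $s$ of the $m$ variables react to disequilibrium, and let $\theta$ be the slowest speed of adjustment, so that $\theta T$ counts the mean-reversion times in the sample. We show that the boundary of rank determination is $\theta T=4\sqrt{ms\log(m/s)}$. Above it, an explicit estimator is uniformly consistent for all ranks up to $s$, with unknown dense lag matrices and an arbitrary error covariance. Below it, no procedure distinguishes one relation from none. Methods based on eigenvalues alone fail whenever $\theta T=o(m)$. Sparse loadings thus nearly square the dimension that a given value of $\theta T$ can support, with no sparsity in the cointegrating vectors. For estimation and forecasting there is no such gain in the worst case: both still require $\theta T$ of order at least $m$, even if the loadings are known.

An optimal procedure must therefore count the cointegrating vectors without estimating them. We show that a discounted sum of autocovariances of the filtered differences has the same column space as the loadings. Its nonzero singular values obey a universal lower bound, however slow the adjustment. We estimate the Gram matrix of this sum, remove its bias, and count large eigenvalues on subsets of variables. The matching impossibility result uses cointegrated systems in which every single series is an exact random walk.

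The closest work on rank selection is by Liao and Phillips (2015) and Chen and Schienle (2019) in fixed dimension, and by Liang and Schienle (2019) and Zhang et al. (2019) in dimensions growing more slowly than $\sqrt T$. Onatski and Wang (2018) and Bykhovskaya and Gorin (2022, 2023) derive limit theory for rotation invariant tests when $m$ is proportional to $T$. Wilms and Croux (2016) and Gonzalo and Pitarakis (2025) rely on sparse cointegrating vectors. Boswijk (1994) and Harbo et al. (1998) test for cointegration in fixed dimension when the adjusting variables are known. To our knowledge, not even the order of the boundary under sparse loadings has been established.

Several ingredients come from elsewhere. Our matrix is a discounted version of the one-sided long-run covariance of Phillips and Hansen (1990), and its filter is that of IVX estimation (Kostakis et al., 2015). The scan over submatrices, and the shape of the rate, have counterparts in sparse principal component analysis with independent data (Berthet and Rigollet, 2013; Cai et al., 2015). That dense signals can be detected before they can be estimated is familiar from regression (Ingster et al., 2010). The sharp lower bound adapts the truncated second moment method of Butucea and Ingster (2013) and Perry et al. (2020).

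Section 2 introduces the model and the estimators, and Section 3 states the main theorems. Section 4 treats the selection of adjusting variables and lags, and the limits of eigenvalue methods and forecasts. The Appendix contains the proofs. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $L$ for the lag operator, $e_i$ for the coordinate vectors and $J_{\mathcal A}$ for the orthogonal projector onto a subspace $\mathcal A$. Constants $c,C>0$ may change between lines and do not depend on $m,T,s,\theta$. Finally,
$$d=s\log(em/s),\qquad\text{so that}\qquad \binom ms\le e^d,\quad s\le d\le m .$$

## 2 Model and Estimation

Consider the $m$-dimensional VECM
$$\Delta Y_t=\alpha z_{t-1}+B_1\Delta Y_{t-1}+\dots+B_P\Delta Y_{t-P}+u_t,\qquad z_t=\beta'Y_t-\mu . \tag{1}$$
The errors are i.i.d. $N(0,\Sigma)$ with $\Sigma$ positive definite. The $m\times r$ matrices $\alpha,\beta$ have full column rank, $\Pi=\alpha\beta'$, and $P\ge0$ is a fixed upper bound on the lag order. The process $(\Delta Y_t,z_t)$ is centered, stationary and causal. Since $\mu$ is unrestricted, we disregard the location of the levels and take the data to be $\Delta Y_1,\dots,\Delta Y_T$.

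The assumptions are stated in standardized coordinates. Put
$$\bar Y_t=\Sigma^{-1/2}Y_t,\quad \varepsilon_t=\Sigma^{-1/2}u_t,\quad \bar\Pi=\Sigma^{-1/2}\Pi\Sigma^{1/2},\quad \bar B_k=\Sigma^{-1/2}B_k\Sigma^{1/2}.$$
Let $\bar B(x)=I-\sum_k\bar B_kx^k$, and let $\mathcal A$ be the column space of $\Sigma^{-1/2}\alpha$. Fix a constant $K\ge4$, and let $1\le s\le m$ and $0<\theta\le1/2$.

**Assumption 2.1.** *The set $S_0$ of nonzero rows of $\alpha$ has at most $s$ elements.*

**Assumption 2.2.**

1. *$\|\bar B_k\|\le K$ for all $k$, and $\Psi(x)=\bar B(x)^{-1}=\sum_{j\ge0}\Psi_jx^j$ satisfies $\|\Psi_j\|\le Ke^{-j/K}$.*
2. *The matrix $\Theta=\bar\Pi\bar B(1)^{-1}$ satisfies $\|\Theta a\|\ge\theta\|a\|$ for all $a\in\mathcal A$.*
3. *$\Delta\bar Y_t=\sum_{j\ge0}C_j\varepsilon_{t-j}$, where $\sum_{j\ge h}\|C_j\|\le Ke^{-\theta h/K}$ for all $h\ge0$.*

Part 2 defines the speed of adjustment. For $r=1$ and $P=0$ it reads $|\beta'\alpha|\ge\theta$, and $z_t$ is an autoregression with root $1+\beta'\alpha$. Part 1 requires stable short-run dynamics, and part 3 is a uniform version of the usual summability condition for an $I(1)$ system. Different relations may adjust at very different speeds. The matrix $\Sigma$ is unrestricted.

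Let $\mathcal M(s,\theta)$ be the class of these models. It grows as $\theta$ decreases, and it contains the standard Gaussian random walk $\mathbb P_0$. An estimator $\hat r$ is *consistent* in a class if $\sup\mathbb P(\hat r\ne r)\to0$ over that class. Rank determination is *impossible* in the class if every estimator satisfies
$$\mathbb P_0(\hat r\neq0)+\sup_{\mathbb P:\,r=1}\mathbb P(\hat r\ne1)\ge1-o(1).$$

Our procedures rest on the following population result. Define
$$W_t=\bar B(L)\Delta\bar Y_t,\qquad \Gamma_j=\mathbb E W_tW_{t-j}',\qquad \rho=1-\theta,\qquad M=\sum_{j\ge1}\rho^{j-1}\Gamma_j .$$

**Lemma 2.1.** *Under Assumption 2.2, $M'a=0$ for $a\perp\mathcal A$, and*
$$\|M'a\|+\|J_{\mathcal A}M'a\|\ge\left(\tfrac12-C_0\theta\right)\|a\|\qquad\text{for }a\in\mathcal A. \tag{2}$$
*The constant $C_0$ depends only on $P$ and $K$, and $C_0=0$ if $P=0$.*

For small $\theta$, the rank of $M$ is therefore $r$. Its nonzero singular values are at least $1/4-C_0\theta/2$, even when $\Pi$ tends to zero.

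### 2.1 Special case

Let $\mathcal M_0(s,\theta)$ be the subclass with $P=0$ and all eigenvalues of $\Sigma$ in $[1/K,K]$. No pre-estimate is needed here, so $m$ may exceed $T$. For vectors $X_1,\dots,X_n$, define the discounted future changes and their sample moments by
$$F_t=\sum_{j=1}^{n-t}\rho^{j-1}X_{t+j},\qquad \widetilde M=\frac1n\sum_{t=1}^nF_tX_t',\qquad \widetilde V=\frac1n\sum_{t=1}^nF_tF_t' .$$
Each row of $\widetilde M$ accumulates noise from $m$ coordinates, and this noise may be much larger than the signal. Its squared length is predictable, however, and we subtract it:
$$Q=\widetilde M\widetilde M'-\frac{(1-\rho^2)\operatorname{tr}\widetilde V}{n}\,\widetilde V . \tag{3}$$
In the special case we take $X_t=\Delta Y_t$ and $n=T$. With $Q_{SS}$ denoting a principal submatrix, the estimator is
$$\hat r_0=\max_{|S|=s}\ \#\left\{\text{eigenvalues of }Q_{SS}\text{ above }1/(32K^2)\right\}. \tag{4}$$

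### 2.2 General case

With lags and unrestricted $\Sigma$, we let $T\to\infty$ under the following growth conditions.

**Assumption 2.3.** *$s=o(m)$, $m\ge\log^4T$ and $m\log T=o(T)$.*

Set
$$T_0=\left\lceil\sqrt{mT\log T}+T/\sqrt{\log T}\right\rceil,\qquad \psi_T=\sqrt{m\log T/T_0}.$$
Then $T_0=o(T)$ and $\psi_T\to0$. For $P<t\le T_0$, regress $\Delta Y_t$ on a constant, $Y_{t-1}-Y_0$ and $P$ lagged differences. Let $\widetilde B_k$ be the least squares lag coefficients and $\widetilde\Sigma$ the residual covariance.

**Lemma 2.2.** *Under Assumptions 2.2 and 2.3, uniformly with probability tending to one,*
$$\|\Sigma^{-1/2}\widetilde\Sigma\Sigma^{-1/2}-I\|+\sum_{k=1}^P\|\Sigma^{-1/2}\widetilde B_k\Sigma^{1/2}-\bar B_k\|\le C\psi_T .$$

We skip the next $T_0$ observations and compute (3) from the last $n=T-2T_0$ values of
$$X_t=\widetilde\Sigma^{-1/2}\Big(\Delta Y_t-\sum_{k=1}^P\widetilde B_k\Delta Y_{t-k}\Big).$$
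The estimate of $\Pi$ is discarded. Let $J_S$ project onto the span of $\{\widetilde\Sigma^{-1/2}e_i:i\in S\}$. For tuning constants $\gamma,\lambda>0$, define
$$Q_S=J_S\big(Q+\gamma\widetilde MJ_S\widetilde M'\big)J_S,\qquad \hat r=\max_{|S|=s}\ \#\{\text{eigenvalues of }Q_S\text{ above }\lambda\}. \tag{5}$$
The term with weight $\gamma$ picks up the second summand in (2). Its noise comes from only $s$ coordinates, so it can be weighted heavily at no asymptotic cost. This yields the sharp constant.

## 3 Technical Results

The lower bounds all use one family. For orthonormal $v,w\in\mathbb R^m$, let $\mathbb P_{v,w}$ be model (1) with
$$\alpha=-\theta v,\qquad\beta=v-w,\qquad B_k=0,\qquad\Sigma=I-\theta vv'. \tag{6}$$
It has rank one. We verify in the Appendix that it belongs to $\mathcal M_0(s,\theta)$ when $v$ has at most $s$ nonzero entries.

### 3.1 Rank determination for special VECM

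The first theorem gives the order of the boundary in any dimension.

**Theorem 3.1.** *Let $m\to\infty$. There is a constant $C_1$, depending only on $K$, such that:*

1. *If $\theta T\ge C_1\sqrt{md}$, then $\hat r_0$ is consistent in $\mathcal M_0(s,\theta)$, with error probability at most $Ce^{-d}$.*
2. *If $\theta T=o(\sqrt{md})$, then rank determination is impossible in $\mathcal M_0(s,\theta)$.*

For fixed $s$ and $\theta$, the rank can thus be determined when $m\le cT^2/\log T$, and it cannot when $m\log T/T^2\to\infty$. The feasible range extends far beyond $m=T$, where every series becomes an exact in-sample linear combination of the others.

### 3.2 Rank determination for general VECM

Our main result locates the boundary exactly.

**Theorem 3.2.** *Let Assumption 2.3 hold and fix $\delta\in(0,4)$.*

1. *If $\theta T\ge(4+\delta)\sqrt{md}$, then the estimator (5) with*
$$\rho=1-\frac{(4+\delta)\sqrt{md}}T,\qquad\gamma=\frac{16}\delta,\qquad\lambda=\frac1{4+\delta/2}$$
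*is consistent in $\mathcal M(s,\theta)$.*
2. *If $\theta T\le(4-\delta)\sqrt{md}$, then rank determination is impossible in $\mathcal M(s,\theta)$.*

Here $d\sim s\log(m/s)$. The estimator uses the bounds $s$ and $P$, but not the true speed of adjustment.

The lower bound already holds for rank one, no lags and a covariance close to the identity. Hence a growing rank, unknown dense lags and an arbitrary covariance cost nothing, even in the constant. Since $\alpha$ in (6) has at most $s$ nonzero entries, the threshold is also the same if $s$ counts nonzero elements of $\alpha$ instead of rows.

Both theorems are proved for Gaussian errors. The search over $S$ takes polynomial time for fixed $s$. For growing $s$, we do not claim that a polynomial-time method attains the boundary.

## 4 Extensions

### 4.1 Selection of adjusting variables and lags

If each adjusting variable carries enough signal, the search can be avoided and $s$ need not be known. With $\alpha_i'$ the $i$th row of $\alpha$, put
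$$\pi_i=\alpha_i'(\alpha'\Sigma^{-1}\alpha)^{-1}\alpha_i/\Sigma_{ii}.$$
This is the share of the innovation variance of variable $i$ explained by the transitory shocks $\alpha'\Sigma^{-1}u_t$. Compute $Q$ as in Section 2.2 with $\rho=1-\theta$, let $a_i=\widetilde\Sigma^{1/2}e_i/\widetilde\Sigma_{ii}^{1/2}$, and set
$$\hat S=\{i:a_i'Qa_i>\lambda_T\},\qquad \hat{\mathcal K}=\{k:\|\widetilde\Sigma^{-1/2}\widetilde B_k\widetilde\Sigma^{1/2}\|^2>\lambda_T\}.$$
Let $\hat r_1$ be the number of eigenvalues of $J_{\hat S}QJ_{\hat S}$ above $1/32$. All three quantities are computable in polynomial time.

**Theorem 4.1.** *Let Assumption 2.3 hold, and suppose that*
$$\theta\to0,\qquad\frac{\theta T}{\sqrt{m(s+\log m)}}\to\infty,\qquad \frac{\sqrt{m\log m}+s}{\theta T}+\psi_T^2=o(\lambda_T).$$
*Consider the models in $\mathcal M(s,\theta)$ for which all nonzero $\pi_i$ and $\|\bar B_k\|^2$ are at least $100\lambda_T$. Uniformly over these models,*
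$$\mathbb P\big(\hat S=S_0,\ \hat{\mathcal K}=\{k:B_k\ne0\},\ \hat r_1=r\big)\to1 .$$

### 4.2 Eigenvalue methods, estimation and forecasting

Call a rank estimator *rotation invariant* if it is unchanged when all observations are multiplied by the same orthogonal matrix. This covers every rule based only on Johansen's canonical correlations, or on the eigenvalues or singular values of the least squares estimate of $\Pi$. It also covers nuclear norm penalization.

**Theorem 4.2.** *Consider the family (6).*

1. *If $m\to\infty$ and $\theta T=o(m)$, then every rotation invariant estimator satisfies*
$$\mathbb P_0(\hat r\ne0)+\mathbb P_{e_1,e_2}(\hat r\ne1)\ge1-o(1).$$
2. *Let $v=e_1$ and $\theta$ be known, let $w$ be uniform on the unit sphere of $e_1^\perp$, and let $16\theta T\le m-1$. Every estimator $\hat w$ of unit length, and every forecast $\hat f$ based on the sample, satisfy*
$$\mathbb E(\hat w'w)^2\le\frac{4\theta T+2}{m-1},\qquad \frac{\mathbb E\|\Delta Y_{T+1}\|^2-\mathbb E\|\Delta Y_{T+1}-\hat f\|^2}{\mathbb E\|\Delta Y_{T+1}\|^2-\mathbb E\|u_{T+1}\|^2}\le\frac{4(\theta T+3)}{m-1},$$
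*where the expectations also average over $w$.*

The last ratio is the forecast's gain over the random walk, as a share of the gain of the true model.

Suppose that one variable adjusts as in (6), that Assumption 2.3 holds, and that
$$\sqrt{m\log m}\ll\theta T\ll m.$$
By Theorem 4.1, the rank and the adjusting variable are found with probability tending to one. Yet rotation invariant tests have no power beyond their size, the long-run partner $w$ cannot be estimated, and almost none of the predictability can be used.

Reliable evidence of cointegration is thus compatible with forecasts that hardly improve on the random walk. For exchange rates, the first kind of finding was reported by Baillie and Bollerslev (1989) and the second by Diebold et al. (1994).

## A Proofs

We use two standard facts repeatedly. First, for $h\sim N(0,\Xi)$ and $q>0$, each of the inequalities
$$-2\|\Xi\|_F\sqrt q\ \le\ \|h\|^2-\operatorname{tr}\Xi\ \le\ 2\|\Xi\|_F\sqrt q+2\|\Xi\|q \tag{7}$$
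fails with probability at most $e^{-q}$ (Laurent and Massart, 2000, Lemma 1). Consequently $\|h\|\le\sqrt{\operatorname{tr}\Xi}+\sqrt{2q\|\Xi\|}$ with probability at least $1-e^{-q}$. For $q\ge1$, a constant times the same expression bounds $(\mathbb E\|h\|^q)^{1/q}$.

Second, for $\eta<1/2$, the unit sphere of $\mathbb R^k$ has an $\eta$-net with at most $(1+2/\eta)^k$ points. The maximum absolute value of a quadratic form on the sphere is at most $(1-2\eta)^{-1}$ times its maximum absolute value on the net (Vershynin, 2018, Chapter 4).

### Proof of Lemma 2.1

Put $p_t=\Sigma^{-1/2}\alpha z_t\in\mathcal A$. Then
$$W_t=p_{t-1}+\varepsilon_t,\qquad \Delta p_t=\bar\Pi\Psi(L)W_t .$$
Hence $\Gamma_0\succeq I$, and the columns of $\Gamma_j$ lie in $\mathcal A$ for $j\ge1$. This proves the first claim. Assumption 2.2 also gives $\sum_{j\in\mathbb Z}\|\Gamma_j\|\le C$.

Write $\Psi(x)=\Psi(1)+(1-x)\Psi^\dagger(x)$. The coefficients of $\Psi^\dagger$ are absolutely summable, uniformly in the model. Define
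$$\zeta_t=\bar B(1)\Psi^\dagger(L)W_t,\qquad \tilde p_t=p_t-\Theta\zeta_t,\qquad H=\sum_{j\ge0}\rho^j\,\mathbb E\zeta_{t+j}W_t' .$$
The process $\tilde p_t$ is stationary and causal, with $\Delta\tilde p_t=\Theta W_t$. Moreover $\|H\|\le C$, and $H=0$ if $P=0$. Insert
$$p_{t+j}=\tilde p_t+\Theta\sum_{i=1}^jW_{t+i}+\Theta\zeta_{t+j}$$
into $M=\sum_{j\ge0}\rho^j\,\mathbb Ep_{t+j}W_t'$. Summing the geometric series gives
$$(\theta I-\rho\Theta)M=\mathbb E\tilde p_tW_t'+\theta\Theta H. \tag{8}$$

Fix $g\in\mathcal A$ and put $b=\Theta'g$, $x_t=g'\tilde p_t$ and $h=\mathbb EW_tx_t$. Subscripts 1 and 2 denote components in $\mathcal A$ and $\mathcal A^\perp$. Let $a=\theta g-\rho b_1\in\mathcal A$. Since $M'b_2=0$, equation (8) yields
$$M'a=h+\theta H'b. \tag{9}$$

We have $x_t=x_{t-1}+b'W_t$, and the component of $W_t$ in $\mathcal A^\perp$ is that of $\varepsilon_t$. Hence $h_2=b_2$. Stationarity of $x_t$ gives
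$$b'h=\mathbb Ex_t\Delta x_t=\tfrac12\mathbb E(\Delta x_t)^2=\tfrac12b'\Gamma_0b\ge\tfrac12\|b\|^2 .$$
Thus $\|b_2\|^2\ge\|b_1\|^2-2b_1'h_1$, and therefore
$$\|h\|^2=\|h_1\|^2+\|b_2\|^2\ge\|b_1-h_1\|^2 .$$
Writing $\sigma=\|h\|+\|h_1\|$, we obtain $\|b_1\|\le\sigma$ and $\|b\|\le2\sigma$.

The map $g\mapsto b_1$ is the adjoint of the restriction of $\Theta$ to $\mathcal A$. So $\theta\|g\|\le\|b_1\|$, which gives $\|a\|\le2\|b_1\|\le2\sigma$. By (9),
$$\|M'a\|+\|J_{\mathcal A}M'a\|\ge(1-4\theta\|H\|)\sigma .$$
Suppose that $4\theta\|H\|<1$. Then $a=0$ forces $\sigma=0$ and $g=0$, so $g\mapsto a$ is a bijection of $\mathcal A$. This proves (2) for any $C_0\ge2\|H\|$. If $4\theta\|H\|\ge1$, the same inequality is trivial. □

### Proof of Lemma 2.2

The argument follows the self-normalized analysis of least squares in Sarkar and Rakhlin (2019). By equivariance, take $\Sigma=I$. Probability statements below hold uniformly with probability tending to one.

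Let $H$ have predictable rows, and let each row of $E$ be standard normal and independent of the past. Put $V=H'H+T^{-6}I$. For a fixed unit vector $a$, Theorem 1 of Abbasi-Yadkori et al. (2011) gives
$$\|V^{-1/2}H'Ea\|^2\le\log\det(T^6V)+2q$$
with probability at least $1-e^{-q}$. If both matrices have $O(m)$ columns, a union bound over a net shows that, on $\{\|H\|_F\le T^2\}$,
$$\|V^{-1/2}H'E\|^2\le Cm\log T. \tag{10}$$

Let $Z$ be the design matrix, with rows $(1,x_t')$. Since $\mathbb E\|Z\|_F^2\le CmT^2$, we may assume $\|Z\|_F\le T^2$. For $t\ge P+2$, conditioning on time $t-P-2$ gives
$$x_t=\mathbb E_{t-P-2}x_t+A\,(\varepsilon_{t-1}',\dots,\varepsilon_{t-P-1}')',\qquad \|A^{-1}\|\le C.$$
Indeed, $A$ is the product of an invertible block matrix depending only on $P$ and the block triangular Toeplitz matrix formed from the moving average coefficients of orders $0,\dots,P$, whose diagonal blocks are $I$.

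Keep every $(P+1)$th row. Let $H$ contain the constant and the conditional means, and let $E$ contain the innovation blocks. As for $Z$, we have $\|H\|_F\le T^2$. Also $E'E\succeq cT_0I$, because $m=o(T_0)$. For $b=(b_0,\bar b')'$, completing the square and using (10) gives
$$\|Zb\|^2+T^{-6}\|b\|^2\ge\|EA'\bar b\|^2-\|V^{-1/2}H'EA'\bar b\|^2\ge cT_0\|\bar b\|^2 .$$
In addition, $|b_0|\le\|Zb\|+T^2\|\bar b\|$. For large $T$, these two inequalities imply
$$\|Zb\|^2\ge cT_0\|\bar b\|^2,\qquad Z'Z\succeq T^{-6}I. \tag{11}$$

Let $U$ be the error matrix and $J_Z$ the projector onto the columns of $Z$. By (10) and (11), $\|J_ZU\|^2\le Cm\log T$. Applying (11) to $b=(Z'Z)^{-1}Z'Ua$, for all unit $a$, bounds the spectral norm of the slope error by $C\psi_T$. Finally,
$$\widetilde\Sigma=\frac{U'U-U'J_ZU}{T_0-P}=I+O\big(\sqrt{m/T_0}+\psi_T^2\big)$$
in spectral norm. □

### Concentration of the statistic

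**Lemma A.1.** *Let $X_t$ be a centered stationary Gaussian process in $\mathbb R^m$, with autocovariances $\Gamma^X_j$ and spectral density $f(\omega)=\sum_j\Gamma_j^Xe^{-ij\omega}$. Suppose that, for some $\tau$ and $\nu\ge0$,*
$$\sum_{j\in\mathbb Z}\|\Gamma_j^X\|\le K_1,\qquad|\operatorname{tr}f(\omega)-\tau|\le K_1s+\nu|1-e^{i\omega}|^2 .$$
*Put $M_X=\sum_{j\ge1}\rho^{j-1}\Gamma^X_j$, $\Phi=\sup_\omega\|f(\omega)\|_F$ and $\kappa=\theta n$. Fix a unit vector $a$, an orthogonal projector $J$ of rank at most $s$, and $1\le q\le\kappa$. Let $\varphi=\sup_\omega a'f(\omega)a$. With probability at least $1-Ce^{-q}$,*
$$\|J(\widetilde M-M_X)'a\|\le C\sqrt{(s+q)/\kappa} \tag{12}$$
*and*
$$\big|a'Qa-\|M_X'a\|^2\big|\le\frac{2\varphi\Phi\sqrt q}{(1+\rho)\kappa}+C\left\{\Big(\|M_X'a\|+\frac{\sqrt{mq}}\kappa\Big)\sqrt{\frac q\kappa}+\frac{s+q}\kappa+\frac m{\kappa^2}+\frac\nu n\right\}. \tag{13}$$
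*The constant $C$ depends only on $K_1$.*

*Proof.* Each probabilistic bound below holds outside an event of probability $Ce^{-q}$. Let $X$ be the $n\times m$ data matrix. Let $G$ be the $n\times n$ matrix with $G_{t,t+j}=\rho^{j-1}$ for $j\ge1$ and zeros elsewhere. Then $\|G\|\le1/\theta$ and $\|G\|_F^2\le n/(1-\rho^2)$. With $y=Xa$, $g=Gy$ and $\tilde\tau=(1-\rho^2)\|GX\|_F^2/n$,
$$\widetilde M'a=X'g/n,\qquad a'Qa=\big(\|X'g\|^2-\tilde\tau\|g\|^2\big)/n^2 .$$
For $b\in\mathbb R^n$, extended by zeros, let $\nabla b$ be its first differences and $\hat b(\omega)=\sum_tb_te^{it\omega}$. Then $\operatorname{Cov}(X'b)=(2\pi)^{-1}\int|\hat b|^2f$, and Parseval's identity gives
$$\big|\operatorname{tr}\operatorname{Cov}(X'b)-\tau\|b\|^2\big|\le K_1s\|b\|^2+\nu\|\nabla b\|^2. \tag{14}$$

*1. The size of $g$.* By (7),
$$\frac{\|g\|^2}{n^2}\le\frac1\kappa\Big(\frac\varphi{1+\rho}+C\sqrt{q/\kappa}\Big),\qquad(\mathbb E\|g\|^q)^{1/q}\le\frac{Cn}{\sqrt\kappa}. \tag{15}$$
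Since $g_{t+1}-g_t=\theta g_{t+1}-y_{t+1}$ for $1\le t<n$, and $g_n=0$, we have $\|\nabla g\|^2\le g_1^2+4\|y\|^2$. The variance of $g_1$ is at most $K_1/\theta$. Hence $\|\nabla g\|^2\le C(q/\theta+n)\le Cn$.

*2. Decoupling.* Let the matrix $V$ and the vector $g$ be jointly centered Gaussian. Suppose that, for every $b$, $\operatorname{Cov}(V'b)$ has norm at most $K_1\|b\|^2$ and trace at most $K_1k\|b\|^2$. Take an independent copy $(V^\circ,g^\circ)$ and put $V^\pm=(V\pm V^\circ)/\sqrt2$, $g^\pm=(g\pm g^\circ)/\sqrt2$. The pairs $(V^+,g^+)$ and $(V^-,g^-)$ are independent copies of $(V,g)$, and
$$V'g-V^{\circ\prime}g^\circ=V^{+\prime}g^-+V^{-\prime}g^+ .$$
Jensen's inequality, followed by conditioning on $g^-$, gives
$$\big(\mathbb E\|V'g-\mathbb EV'g\|^q\big)^{1/q}\le2\big(\mathbb E\|V^{+\prime}g^-\|^q\big)^{1/q}\le C\sqrt{k+q}\,(\mathbb E\|g\|^q)^{1/q}.$$
By (15) and Markov's inequality,
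$$\|V'g-\mathbb EV'g\|/n\le C\sqrt{(k+q)/\kappa}. \tag{16}$$
Moreover $\mathbb E\widetilde M=\sum_{j\ge1}(1-j/n)_+\rho^{j-1}\Gamma_j^X$ and $j\rho^{j-1}\le1/\theta$. So $\|\mathbb E\widetilde M-M_X\|\le K_1/\kappa$. Taking $V=XJ$ and $k=s$ proves (12).

*3. Conditioning.* Write $X_t=X_t^y+X_t^\perp$, where $X_t^y$ is the conditional mean given the entire path $(a'X_j)_{j\in\mathbb Z}$. Both parts are stationary, and $X^\perp$ is independent of that path. Their spectral densities are
$$f^y=\frac{faa'f}{a'fa},\qquad f^\perp=f-f^y,$$
with $f^y=0$ where $a'fa=0$. Both lie between $0$ and $f$. Since $f^y$ has rank at most one, $\operatorname{tr}f^y\le K_1$.

Put $\mu_a=X^{y\prime}g/n$ and $h=X^{\perp\prime}g$, so that $\widetilde M'a=\mu_a+h/n$ and $\mathbb Eh=0$. By (16) with $k=1$,
$$\|\mu_a-M_X'a\|\le C\sqrt{q/\kappa}.$$
Given the path, $h\sim N(0,\Xi)$ with $\Xi=(2\pi)^{-1}\int|\hat g|^2f^\perp$. Thus $\|\Xi\|\le K_1\|g\|^2$ and $\|\Xi\|_F\le\Phi\|g\|^2$. By (7), (14) and step 1,
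$$\frac{|\mu_a'h|}n\le C\|\mu_a\|\sqrt{\frac q\kappa},\qquad \frac{|\operatorname{tr}\Xi-\tau\|g\|^2|}{n^2}\le C\Big(\frac s\kappa+\frac\nu n\Big),$$
$$\big|\|h\|^2-\operatorname{tr}\Xi\big|\le2(\Phi\sqrt q+K_1q)\|g\|^2 .$$

*4. The centering.* The rows $G_t$ of $G$ satisfy $\|\nabla G_t\|^2\le3$ and $(1-\rho^2)\sum_t\|G_t\|^2=n-O(1/\theta)$. Also $|\tau|\le2K_1m$. By (14),
$$|\mathbb E\tilde\tau-\tau|\le C(m/\kappa+s+\nu\theta).$$
The covariance of $\operatorname{vec}(GX)$ is at most $K_1(I_m\otimes GG')$. Its spectral norm is therefore at most $K_1/\theta^2$, and its Frobenius norm at most $K_1\sqrt{mn/\theta^3}$. By (7),
$$|\tilde\tau-\mathbb E\tilde\tau|\le C\big(\sqrt{mq/\kappa}+q/\kappa\big).$$

Finally, insert the bounds of steps 3 and 4 into
$$a'Qa=\|\mu_a\|^2+\frac{2\mu_a'h}n+\frac{\|h\|^2-\operatorname{tr}\Xi}{n^2}+\frac{\operatorname{tr}\Xi-\tau\|g\|^2}{n^2}+\frac{(\tau-\tilde\tau)\|g\|^2}{n^2}.$$
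Together with (15) and $\Phi\le K_1\sqrt m$, this gives (13). □

We also record the form of the spectral density $f_W$ of $W_t=p_{t-1}+\varepsilon_t$. The transfer function from $\varepsilon$ to $W$ is the identity plus a matrix whose columns lie in the complex span of $\mathcal A$. Hence
$$\|f_W\|\le C,\qquad\operatorname{rank}(f_W-I)\le2r\le2s,\qquad a'f_Wa=\|a\|^2\ \text{ for }a\perp\mathcal A. \tag{17}$$

### The effect of pre-estimation

Let $\widetilde\Sigma^{-1/2}\Sigma^{1/2}=OR_0$ be the polar decomposition, with $O$ orthogonal. By Lemma 2.2, $\|R_0-I\|\le C\psi_T$. Rotating $X_t$, $J_S$ and $a_i$ by $O'$ changes none of the estimators, and we work in these coordinates.

For $S\supseteq S_0$, the range of $J_S$ now contains $R_0\mathcal A$. Therefore
$$\|J_{\mathcal A}x\|\le\|J_Sx\|+C\psi_T\|x\|\qquad\text{for all }x. \tag{18}$$

**Lemma A.2.** *Let Assumptions 2.1–2.3 hold and $\theta T\ge\sqrt m$. There is a process $X^*$ that is centered stationary Gaussian conditionally on the pre-estimates, such that uniformly with probability tending to one:*

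1. *Replacing $X$ by $X^*$ changes $\widetilde M$, $Q$ and all $Q_S$ by at most $1/T$ in norm.*
2. *Conditionally, $X^*$ satisfies the hypotheses of Lemma A.1 with $K_1=C$ and $\nu=Cm$. Moreover $\sum_j\|\Gamma_j^{X^*}-\Gamma_j\|\le C\psi_T$ and $\Phi\le(1+o(1))\sqrt m$.*

*Proof.* Let $\widetilde B(x)=I-\sum_k\widetilde B_kx^k$. Then $X_t=R(L)W_t$, where
$$R(x)=R_0\Sigma^{-1/2}\widetilde B(x)\Sigma^{1/2}\Psi(x)=\sum_{j\ge0}R_jx^j .$$
Replace $(\varepsilon_t)_{t\le T_0}$ by an independent copy. This defines processes $\Delta\bar Y^*$ and $W^*$ that have the original laws and are independent of the pre-estimates. Put $X^*=R(L)W^*$.

For $t>2T_0-P$, Assumption 2.2 gives
$$\big(\mathbb E\|\Delta\bar Y_t-\Delta\bar Y_t^*\|^2\big)^{1/2}\le C\sqrt m\,e^{-\theta T_0/K}.$$
This is smaller than every negative power of $T$, because $\theta T_0\ge(\log T)^{3/2}$. The statistics are polynomials of degree at most four in the data, with coefficient sums bounded by a fixed power of $T$. Both data matrices have norm at most $T^2$ with probability tending to one. Part 1 follows.

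By Lemma 2.2 and the decay of $\Psi_j$,
$$\sum_{j\ge0}(1+j)^2\|R_j-1_{\{j=0\}}I\|\le C\psi_T .$$
This gives the bound on the autocovariances. With (17), it also gives $\Phi\le(1+C\psi_T)\sqrt m+C\sqrt s$ and
$$\operatorname{tr}f(\omega)=\|R(e^{-i\omega})\|_F^2+O(s).$$
The first term on the right is even in $\omega$, with second derivative bounded by $Cm$. So the trace condition holds with $\tau=\|R(1)\|_F^2$ and $\nu=Cm$. □

### The least favorable family

In model (6), put $\xi_t=w'u_t$ and $\chi_t=v'u_t$. These are independent, with variances $1$ and $\rho$, and
$$z_t=\rho z_{t-1}+\chi_t-\xi_t,\qquad v'\Delta Y_t=-\theta z_{t-1}+\chi_t .$$
Here $\Theta v=-\theta v$, and $C_j=-\theta\rho^{j-1}v(v-w/\sqrt\rho)'$ for $j\ge1$. Thus $\|C_j\|\le\sqrt3\,\theta\rho^{j-1}$, and Assumption 2.2 holds for $K\ge4$. The eigenvalues of $\Sigma$ lie in $[1/2,1]$.

Split the coordinates into two blocks of sizes $m_1$ and $m_2$. Let $v$ be supported in the first block and $w$ in the second. Write $\ell_{v,w}$ for the likelihood ratio of the sample under $\mathbb P_{v,w}$ against $\mathbb P_0$, and put $D=vw'+wv'$. For a second pair $(v_*,w_*)$, define $D_*$ likewise, and put
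$$x=w'w_*,\qquad y=v'v_* .$$
In all lower bounds, $\kappa=\theta T$.

**Lemma A.3.** *After an orthogonal transformation not depending on $(v,w)$, the sample under $\mathbb P_{v,w}$ consists of independent vectors with laws $N(0,I+\sigma_iD)$, $i\le T$. The numbers $\sigma_i\in[0,1)$ and $N=\sum_i\sigma_i^2$ satisfy*
$$\frac\kappa{1+\rho}-1\le N\le\frac\kappa{1+\rho},\qquad-\sum_i\log(1-\sigma_i^2)\le2\kappa. \tag{19}$$
*Moreover,*
$$\mathbb E_0\ell_{v,w}\ell_{v_*,w_*}=\prod_i(1-\sigma_i^2xy)^{-1}\le\exp(Nxy+2\kappa x^2). \tag{20}$$
*Under the probability measure $\mathbb Q\propto\ell_{v,w}\ell_{v_*,w_*}\mathbb P_0$, the transformed vectors are independent and centered Gaussian, with covariances*
$$I+\frac{\sigma_i(D+D_*)+\sigma_i^2(DD_*+D_*D)}{1-\sigma_i^2xy}. \tag{21}$$
*If $w,w_*$ are independent and uniform on the unit sphere of the second block, and $4\kappa<m_2$, then*
$$\mathbb E_{w,w_*}\mathbb E_0\ell_{v,w}\ell_{v_*,w_*}\le\Big(1-\frac{4\kappa}{m_2}\Big)^{-1/2}e^{\Lambda y^2},\qquad\Lambda=\frac{N^2}{2(m_2-4\kappa)}. \tag{22}$$

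*Proof.* We have $\operatorname{Var}z_t=1/\theta$. It follows that
$$\operatorname{Var}(v'\Delta Y_t)=1,\qquad \mathbb Ez_t\,v'\Delta Y_t=0,\qquad \mathbb Ez_t\xi_t=-1 .$$
So $v'\Delta Y_t$ is white noise, and each block of increments is marginally standard white noise. The only dependence between the blocks is
$$\mathbb E(v'\Delta Y_t)(w'\Delta Y_{t'})=A_{tt'}:=\theta\rho^{t-t'-1}1_{\{t>t'\}}.$$
Rotate the time index of the first block by the left singular vectors of $A$, and that of the second block by the right singular vectors. This gives the stated form, with $\sigma_i$ the singular values of $A$.

Summing the squared entries of $A$ gives the bounds on $N$. The vector $(v'\Delta Y_t)_{t\le T}-A\xi$ has covariance $I-AA'$. It equals $(I-A)\chi$ plus an independent term involving $z_0$. Hence $\det(I-AA')\ge\rho^T\ge e^{-2\kappa}$, which completes (19).

For each $\sigma=\sigma_i$, the precision matrix under $\mathbb Q$ is
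$$(I+\sigma D)^{-1}+(I+\sigma D_*)^{-1}-I=(I+\sigma D)^{-1}(I-\sigma^2DD_*)(I+\sigma D_*)^{-1}.$$
It is positive definite, since $(I+\sigma D)^{-1}\succ I/2$ and likewise for $D_*$. Now
$$DD_*=xvv_*'+yww_*',\qquad DD_*D=xyD,\qquad D_*DD_*=xyD_* .$$
Thus $\det(I-\sigma^2DD_*)=(1-\sigma^2xy)^2$, and
$$(I-\sigma^2DD_*)^{-1}=I+\frac{\sigma^2DD_*}{1-\sigma^2xy}.$$
Gaussian integration gives the equality in (20), and inversion gives (21). The inequality in (20) follows from (19) and
$$-\log(1-\sigma^2t)\le\sigma^2t-t^2\log(1-\sigma^2),\qquad|t|\le1 .$$

Finally, $\mathbb Ee^{tx}\le e^{t^2/(2m_2)}$ for uniform $w,w_*$. With $g\sim N(0,1)$ independent of $x$,
$$\mathbb Ee^{Nxy+2\kappa x^2}=\mathbb Ee^{(Ny+2\sqrt\kappa g)x}\le\mathbb Ee^{(Ny+2\sqrt\kappa g)^2/(2m_2)}.$$
The last expectation is the right side of (22). □

We use the following prior for sparse loadings. Let $m_1=sk$ with $k\ge2$, and divide the first block into $s$ groups of size $k$. Independently in each group, give one uniformly chosen coordinate of $v$ the value $\pm s^{-1/2}$, with a fair sign. For two independent draws,
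$$\mathbb Ee^{hsy}\le\exp\{s(\cosh h-1)/k\}.$$
Put $d'=s\log k$. Taking $h=\pm\log k$ gives
$$\mathbb Ee^{d'|y|}\le2e^{s/2}. \tag{23}$$

Now let $0<y_0\le1$ satisfy $\log k\le2y_0\sqrt k$. For $0\le t\le y_0$, take $h=t\log k/(2y_0)$. Then $\cosh h-1\le h^2\sqrt k/2$, and Chernoff's bound gives
$$\mathbb P(|y|\ge t)\le2e^{-d't^2/(4y_0)}.$$
Integrating against $2\Lambda te^{\Lambda t^2}dt$ shows that, whenever $4y_0\Lambda<d'$,
$$\mathbb E\big[e^{\Lambda y^2};\,|y|\le y_0\big]\le1+\frac{8y_0\Lambda}{d'-4y_0\Lambda}. \tag{24}$$

Write $\bar\ell$ for the prior average of $\ell_{v,w}$. To prove impossibility, it suffices to show that $\mathbb E_0|\bar\ell-1|\to0$. This holds in particular if $\mathbb E_0\bar\ell^2\to1$.

### Proof of Theorem 3.1

*Part 1.* Here $X_t=\Sigma^{1/2}W_t$. By (17), Lemma A.1 applies with $\tau=\operatorname{tr}\Sigma$ and $\nu=0$. By Lemma 2.1, $M_X=\Sigma^{1/2}M\Sigma^{1/2}$ has rank $r$, and its nonzero singular values are at least $1/(4K)$. Its rows outside $S_0$ vanish.

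Take a $1/4$-net of the unit sphere of each coordinate subspace of dimension $s$. Together these nets have at most $e^d9^s\le e^{4d}$ points. Apply (13) with $q=5d$, which is admissible for $C_1\ge5$ because $d\le m$. With probability at least $1-Ce^{-d}$,
$$\max_{|S|=s}\|(Q-M_XM_X')_{SS}\|\le C/\sqrt{C_1}.$$
For large $C_1$, this is below $1/(32K^2)$. By Weyl's inequality, each $Q_{SS}$ then has at most $r$ eigenvalues above that level, and exactly $r$ if $S\supseteq S_0$.

*Part 2.* Replacing $s$ by $\min(s,\lfloor m/4\rfloor)$ shrinks the class and changes $d$ by a bounded factor. Take $k=\lfloor m/(2s)\rfloor$. Then $m_2\ge m/2$ and $d'\ge cd$. The hypothesis gives $\kappa=o(m)$ and $\Lambda=o(d')$. By (22) and (24) with $y_0=1$, we get $\mathbb E_0\bar\ell^2\to1$. □

### Proof of Theorem 3.2

By monotonicity of the classes, we may assume equality in the condition on $\theta T$ in each part. Assumption 2.3 then implies
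$$d\to\infty,\qquad s=o(d),\qquad d=o(\theta T),\qquad\theta T=o(m),\qquad\theta\to0 .$$

*Part 1.* Condition on the pre-estimates and replace $X$ by $X^*$, as Lemma A.2 allows. Then $\|M_X-M\|=o(1)$, $\nu/n\to0$ and $\kappa=\theta n\sim(4+\delta)\sqrt{md}$.

*No overestimation.* For each $S$, take an $\eta$-net of the unit sphere of $\operatorname{range}(J_S)\cap\mathcal A^\perp$. At every net point, Lemma 2.1 and (17) give $\|M_X'a\|=o(1)$ and $\varphi\le1+o(1)$. Apply Lemma A.1 with
$$q=d+s\log(1+2/\eta)+\sqrt d\sim d .$$
With probability at least $1-Ce^{-\sqrt d}$, simultaneously for all $S$ and all net points,
$$|a'Q_Sa|\le(1+o(1))\frac{\sqrt{md}}\kappa+o(1)=\frac1{4+\delta}+o(1).$$
Choose $\eta$ so small that $(1-2\eta)^{-1}/(4+\delta)<\lambda$. Then $a'Q_Sa<\lambda$ for all unit vectors in a subspace of codimension at most $r$ in $\operatorname{range}(J_S)$. Hence $\hat r\le r$.

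*No underestimation.* Let $r\ge1$ and fix one set $S\supseteq S_0$ of size $s$. Apply Lemma A.1 on a $1/4$-net of the unit sphere of $R_0\mathcal A$, with $q=3s+\sqrt d=o(d)$. With probability tending to one, uniformly over that sphere,
$$a'Q_Sa=\|M_X'a\|^2+\gamma\|J_SM_X'a\|^2+o(1).$$
By (2) and (18), $\|M_X'a\|+\|J_SM_X'a\|\ge1/2-o(1)$. The Cauchy–Schwarz inequality now gives
$$a'Q_Sa\ge\frac1{4(1+1/\gamma)}-o(1)=\frac1{4+\delta/4}-o(1)>\lambda .$$
Since $R_0\mathcal A$ has dimension $r$, we get $\hat r\ge r$.

*Part 2.* Use the sparse prior with $k=\lfloor(m/s)/\log(m/s)\rfloor$, and let $w$ be uniform on the sphere of the second block. Then $m_2\sim m$, $d'\sim d$ and $N\sim\kappa/2$. Thus $\Lambda\sim(4-\delta)^2d/8$, and
$$\Lambda\le(2-\delta/2)d'\ \text{ eventually},\qquad N/\sqrt m\to\infty,\qquad\Lambda=o(N). \tag{25}$$
Fix $0<y_0\le1/16$. Then fix $\eta>0$, sufficiently small in terms of $y_0$ and $\delta$. Constants $c,C$ below do not depend on $\eta$ or $y_0$.

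*1. Truncation.* Let $U_1$ and $U_2$ be the two blocks of the transformed data of Lemma A.3, each with $T$ rows. Put
$$h=\operatorname{diag}(\sigma_i)U_1v,\qquad\xi=U_2w,$$
$$\mathcal E_{v,w}=\big\{\|(I-ww')U_2'h\|^2\le(m_2+\eta N)\|h\|^2\big\}.$$
Under $\mathbb P_{v,w}$, the matrix $U_2(I-ww')$ is independent of $h$. So $\|(I-ww')U_2'h\|^2/\|h\|^2$ has the $\chi^2_{m_2-1}$ law. By (25), $\mathbb P_{v,w}(\mathcal E_{v,w})\to1$, uniformly in $(v,w)$.

Let $\tilde\ell$ be the prior average of $\ell_{v,w}1_{\mathcal E_{v,w}}$. Then $\mathbb E_0|\bar\ell-\tilde\ell|\to0$, and
$$\mathbb E_0\tilde\ell^2=\mathbb E\Big[\mathbb E_0(\ell_{v,w}\ell_{v_*,w_*})\ \mathbb Q(\mathcal E_{v,w}\cap\mathcal E_{v_*,w_*})\Big]. \tag{26}$$
The outer expectation is over two independent draws from the prior. Put $x_0=(\kappa/m)^{1/4}\to0$. We bound (26) on three regions.

*2. The region $|y|\le y_0$.* By (22), (24) and $\Lambda\le2d'$, its contribution is at most $1+32y_0+o(1)$.

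*3. The region $|x|>x_0$.* By (20), its contribution is at most $2\exp(3\kappa-m_2x_0^2/2)$. This tends to zero, because $mx_0^2=\sqrt{m\kappa}\gg\kappa$.

*4. The region $|y|>y_0$, $|x|\le x_0$.* Define $h_*,\xi_*$ from $(v_*,w_*)$. The $i$th covariance matrix $\Omega_i$ in (21) has bounded norm, and
$$v'\Omega_iv=1+O(x_0),\qquad v'\Omega_iv_*=y+O(x_0),$$
$$v'\Omega_iw=\sigma_i(1+O(x_0)),\qquad v'\Omega_iw_*=\sigma_i(y+O(x_0)).$$
The same holds with the two pairs exchanged. Let $\mathcal G$ be the event that

- $\|h\|^2$, $\|h_*\|^2$, $h'\xi$ and $h_*'\xi_*$ are within $\eta N$ of $N$, and
- $h'h_*$, $h'\xi_*$ and $h_*'\xi$ are within $\eta N$ of $yN$.

Under $\mathbb Q$, each of these quantities has the stated mean up to $o(N)$. Each is a sum of independent terms with subexponential norms at most $C\sigma_i$. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) gives
$$\mathbb Q(\mathcal G^c)\le14e^{-c\eta^2N}=o(e^{-\Lambda}).$$

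Let $U_\perp$ be the part of $U_2$ orthogonal to both $w$ and $w_*$. By (21), it is under $\mathbb Q$ a standard Gaussian $T\times(m_2-2)$ matrix, independent of $(h,h_*,\xi,\xi_*)$. We have
$$\|(I-ww')U_2'h\|^2=\|U_\perp'h\|^2+\frac{(h'\xi_*-x\,h'\xi)^2}{1-x^2}.$$
On $\mathcal G$, the last term is at least $N(y^2-C\eta)\|h\|^2$. The same holds for the other pair. On $\mathcal G\cap\mathcal E_{v,w}\cap\mathcal E_{v_*,w_*}$, therefore,
$$\frac{\|U_\perp'h\|^2}{\|h\|^2}+\frac{\|U_\perp'h_*\|^2}{\|h_*\|^2}\le2m_2-2Ny^2+C\eta N. \tag{27}$$

Condition on $(h,h_*,\xi,\xi_*)$ in $\mathcal G$, and let $\hat y=y+O(\eta)$ be the cosine of the angle between $h$ and $h_*$. The left side of (27) is the squared norm of a centered Gaussian vector. Its covariance has eigenvalues $1\pm\hat y$, each with multiplicity $m_2-2$. The trace is $2(m_2-2)$, and the squared Frobenius norm is $2(m_2-2)(1+\hat y^2)$. For $\eta$ small relative to $y_0^2$, the lower bound in (7) gives
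$$\mathbb Q(\mathcal E_{v,w}\cap\mathcal E_{v_*,w_*})\le2\exp\Big\{-\Lambda\Big(\frac{y^4}{1+y^2}-C\eta\Big)\Big\}.$$
This bound does not involve $x$, so we can integrate over $w,w_*$ by (22). Note that
$$y^2-\frac{y^4}{1+y^2}=\frac{y^2}{1+y^2}\le\frac{|y|}2 .$$
By (25) and (23), the contribution of this region is at most
$$3\,\mathbb E\big[e^{(1-\delta/4)d'|y|+C\eta d'};\,|y|>y_0\big]\le6\exp\Big\{-\frac{\delta y_0d'}4+C\eta d'+\frac s2\Big\}.$$
It tends to zero for small $\eta$, since $s=o(d')$.

*5. Conclusion.* We have shown that $\mathbb E_0\tilde\ell\to1$ and $\limsup\mathbb E_0\tilde\ell^2\le1+32y_0$. Hence
$$\limsup\mathbb E_0|\bar\ell-1|\le\sqrt{32y_0}.$$
The left side does not depend on $y_0$, so it is zero. □

### Proof of Theorem 4.1

Use Lemma A.2 again. In the rotated coordinates, $a_i$ is proportional to $R_0^{-1}\Sigma^{1/2}e_i$. It is thus within $C\psi_T$ of $a_i^\circ=\Sigma^{1/2}e_i/\Sigma_{ii}^{1/2}$, and $\|J_{\mathcal A}a_i^\circ\|^2=\pi_i$. By Lemma 2.1 and $\psi_T^2=o(\lambda_T)$,
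$$\|M_X'a_i\|^2=o(\lambda_T)\quad(i\notin S_0),\qquad\|M_X'a_i\|^2\ge\big(\tfrac1{16}-o(1)\big)\pi_i\quad(i\in S_0).$$

Apply (13) with $q=2\log m$, and use
$$C\|M_X'a\|\sqrt{q/\kappa}\le\tfrac12\|M_X'a\|^2+C^2q/(2\kappa).$$
With probability tending to one, for all $i$,
$$\big|a_i'Qa_i-\|M_X'a_i\|^2\big|\le\tfrac12\|M_X'a_i\|^2+o(\lambda_T).$$
Hence $\hat S=S_0$.

Next apply (13) on a $1/4$-net of the unit sphere of $\operatorname{range}(J_{S_0})$, with $q=3s+\log m$. This gives $\|J_{S_0}(Q-MM')J_{S_0}\|=o(1)$. The matrix $J_{S_0}MM'J_{S_0}$ has rank at most $r$. Its quadratic form is at least $1/16-o(1)$ on unit vectors of $R_0\mathcal A$. So $\hat r_1=r$.

Finally, Lemma 2.2 shows that $\|\widetilde\Sigma^{-1/2}\widetilde B_k\widetilde\Sigma^{1/2}\|=\|\bar B_k\|+O(\psi_T)$. This proves the claim about the lags. □

### Proof of Theorem 4.2

*Part 1.* A rotation invariant estimator has the same law under every $\mathbb P_{v,w}$. We may therefore replace $\mathbb P_{e_1,e_2}$ by any mixture of these laws. Split the coordinates into two nearly equal blocks, and let $v,w$ be uniform on their spheres. Since $\kappa=o(m)$ and $\Lambda=o(m)$, (22) gives
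$$\mathbb E_0\bar\ell^2\le(1-4\kappa/m_2)^{-1/2}(1-2\Lambda/m_1)^{-1/2}\to1 .$$

*Part 2.* Take $m_1=1$ and $m_2=m-1$. By (19), the Kullback–Leibler divergence of $\mathbb P_{v,w}$ from $\mathbb P_0$ is
$$-\tfrac12\sum_i\log(1-\sigma_i^2)\le\kappa .$$
If the data come from $\mathbb P_0$ independently of $w$, then $\mathbb E\exp\{m_2(\hat w'w)^2/4\}\le\sqrt2$. The variational inequality $\mathbb E_{\mathbb P}g\le\mathrm{KL}(\mathbb P\|\mathbb P')+\log\mathbb E_{\mathbb P'}e^g$ therefore gives
$$\frac{m_2}4\,\mathbb E(\hat w'w)^2\le\kappa+\frac12\log2 .$$
This proves the first bound.

The denominator in the second bound is $\theta^2\operatorname{Var}z_T=\theta$. Let $\bar{\mathbb P}$ be the mixture of $\mathbb P_{e_1,w}$ over $w$, and define under this law
$$g_t=\mathbb E\big\|\mathbb E(\Delta Y_t\mid\Delta Y_1,\dots,\Delta Y_{t-1})\big\|^2 .$$
The numerator is at most $g_{T+1}$. Since $\bar{\mathbb P}$ is stationary, $g_t$ is nondecreasing in $t$.

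Any law with mean $b$ has divergence at least $\|b\|^2/2$ from $N(0,I)$. Apply the chain rule for divergences to a sample of length $2T$, followed by Jensen's inequality:
$$Tg_{T+1}\le\sum_{t=1}^{2T}g_t\le2\,\mathrm{KL}(\bar{\mathbb P}\|\mathbb P_0)\le2\log\mathbb E_0\bar\ell^2 .$$
Now use (22) with $y=1$ and with $2\kappa$ in place of $\kappa$. Then $N\le4\kappa/3$ and $8\kappa\le m_2/2$, so
$$Tg_{T+1}\le-\log\Big(1-\frac{8\kappa}{m_2}\Big)+\frac{2N^2}{m_2}\le\frac{4\kappa(\kappa+3)}{m-1}.$$
Dividing by $T\theta=\kappa$ completes the proof. □
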